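# Optimal Coresets from Pairwise Gradient Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

CRAIG selects a weighted subset of the training data using only a table $D$ of bounds on the distances between per-example gradients. We ask how well any training method can do with this table, and answer up to universal constants for every $D$. We develop CLARO, which solves a semidefinite program for a weighted graph on the examples and rounds it to a random coreset with nonnegative, unbiased weights. Consider regularized convex problems with $n$ examples and $\Omega(\log n)$ parameters. In the worst case over data consistent with $D$, training on $O(r)$ points chosen by CLARO gets as close to the optimum as any randomized adaptive method that reads $r$ examples. The error is smaller than the best $r$-point facility location bound by a factor of order at least $\sqrt r$. For some tables, every unbiased negatively correlated sampler, including stratified and determinantal ones, needs $\Omega(\log r)$ times as many points.

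## 1. Introduction

Training on a small weighted subset of the data saves computation, provided that the subset leads to nearly the same model. We consider the problem

$$w_*=\arg\min_{w\in\mathcal W}f(w),\qquad f(w)=\sum_{i\in V}f_i(w)+\rho(w),\tag{1}$$

where $V=\{1,\dots,n\}$, $n\ge2$, and $\mathcal W\subseteq\mathbb R^d$ is closed and convex. The losses $f_i$ are convex, the regularizer $\rho$ is $\mu$-strongly convex, and all are differentiable on $\mathbb R^d$. A coreset is a weight vector $\gamma\ge0$ with small support $S$. We write $w_S$ for the minimizer of $\sum_j\gamma_jf_j+\rho$ over $\mathcal W$.

Mirzasoleiman, Bilmes and Leskovec (2020) observed that one can often compute, before training, a metric $D=(d_{ij})$ on $V$ such that

$$\|\nabla f_i(w)-\nabla f_j(w)\|\le d_{ij}\qquad\text{for all }i,j\in V,\ w\in\mathcal W.\tag{2}$$

We call such an instance of (1) *consistent with $D$*. Their method, CRAIG, chooses $S$ to make the facility location cost $L(S)=\sum_i\min_{j\in S}d_{ij}$ small, and weights each chosen point by the size of its cluster. This guarantees $\mu\|w_S-w_*\|\le L(S)$.

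Facility location is only one way to use the table. **Given $D$, how few examples suffice to train to a prescribed accuracy, and how should they be chosen?**

There are three difficulties. First, the answer must hold for each table, with no assumption on its dimension or cluster structure. Second, a lower bound should cover methods that choose examples adaptively and combine them nonlinearly. Third, the optimum is a distribution over exponentially many subsets, and its weights must be nonnegative to serve as stepsizes.

Here we develop *Coresets by LAplacian ROunding* (CLARO). The idea is to replace the assignment of points to medoids by a weighted graph, and to draw weights whose covariance is dominated by the Laplacian of that graph. A semidefinite program with value $\Psi_k(D)$ selects the graph. Rounding gives at most $5k+2$ points with $\mu^2\,\mathbb E\|w_S-w_*\|^2\le4\Psi_k$.

Our main result is that this is optimal. We turn the dual solution of the program into training problems that are hard for every method. It follows that, when $d\ge C_0\log n$, CLARO with at most $85(r+1)$ points has worst-case error no larger than that of the best method that reads $r$ examples. With $(1+8\delta)r+11$ points, it is within a factor $6/\delta^2$ of that error. Thus a single coreset, drawn before any loss is inspected, is as data-efficient as any training procedure up to a constant factor.

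We also bound the convergence of incremental gradient (IG) descent on the coreset, separate CLARO from existing selection rules, and show that the main result fails for one-parameter models.

## 2. Related Work

For linear losses, (1) amounts to summing a Lipschitz function on a metric space. For real-valued functions, Dereich, Müller-Gronbach and Ritter (2006) show that the optimal deterministic error is the quantization error, which here is $L_r=\min_{|S|\le r}L(S)$. They bound the randomized error above by $r^{-1/2}$ times a quadratic quantization error, and below through the increments $L_{m-1}-L_m$. These bounds match for regular finite-dimensional measures but leave a gap in general. Das and Kempe (2011) ask for the best randomized rule on a given metric space, which is the closest question to ours. They give an approximation scheme for one sample and bounded doubling dimension. We treat vector-valued functions, every sample size and every metric. To our knowledge, no constant-factor characterization or algorithm was known in this generality.

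Randomized selection rules include stratified sampling (Zhao & Zhang, 2014), clustering-based sensitivity sampling (Axiotis et al., 2024), and determinantal sampling (Bardenet et al., 2021; Tran et al., 2026). The last attains optimal rates on manifolds of fixed dimension (Gupta et al., 2026). Kallus (2018) and Schuller and Ganacim (2026) optimize over random designs by heuristics. GRAD-MATCH (Killamsetty et al., 2021) selects from the gradients themselves. Theorem 2(i) applies to such rules too.

Several of our tools are borrowed. Integrating a low-dimensional part exactly and sampling the rest is classical (see Krieg, 2017), and Linderman and Steinerberger (2018) base graph quadrature on low Laplacian eigenvectors. The duality between edge weights and Lipschitz embeddings appears in Sun et al. (2006). Our rounding is the cube method (Deville & Tillé, 2004) with the sub-isotropic steps of Bansal and Garg (2017) and Bansal (2019). Squaring a kernel to obtain quadrature lower bounds is used by Hinrichs et al. (2021). The new ingredients are the program (5) and the conversion of its dual into a matching lower bound.

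## 3. Coresets by Laplacian Rounding (CLARO)

We first bound the training error by the cost of a graph. We then find a cheap graph that admits a small coreset, and round it.

### 3.1 A Laplacian Bound on the Estimation Error

Let $\xi(w)=\sum_i(\gamma_i-1)\nabla f_i(w)$ be the error in the gradient. Strong convexity and the optimality conditions at $w_S$ and $w_*$ give $\mu\|w_S-w_*\|^2\le-\langle\xi(w_*),w_S-w_*\rangle$. Hence

$$\mu\|w_S-w_*\|\le\|\xi(w_*)\|.\tag{3}$$

CRAIG controls $\xi$ at all $w$ simultaneously. By (3), it suffices to control it at one unknown point that does not depend on $\gamma$. This is why randomization helps.

For edge weights $c_{ij}\ge0$, let $\Lambda_c$ be the Laplacian, so that $v^\top\Lambda_cv=\sum_{i<j}c_{ij}(v_i-v_j)^2$. Suppose that $\mathbb E\gamma=\mathbf 1$ and $\operatorname{Cov}(\gamma)\preceq\Lambda_c$. Applying this to each coordinate of the gradients gives, for every fixed $w\in\mathcal W$,

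$$\mathbb E\|\xi(w)\|^2\le\sum_{i<j}c_{ij}\|\nabla f_i(w)-\nabla f_j(w)\|^2\le\sum_{i<j}c_{ij}d_{ij}^2.\tag{4}$$

### 3.2 The CLARO Algorithm

For an integer $k\ge2$, and with $P=\operatorname{diag}(p)$, define

$$\begin{aligned}\Psi_k(D)=\min_{c\ge0,\ p>0,\ Y\succeq0}\quad&\sum_{i<j}c_{ij}d_{ij}^2\\ \text{s.t.}\quad&P^{-1}\preceq\Lambda_c+Y,\qquad\sum_ip_i\le k,\qquad Y_{ii}\le1\ \ (i\in V).\end{aligned}\tag{5}$$

The first constraint is equivalent to $\begin{pmatrix}\Lambda_c+Y&I\\I&P\end{pmatrix}\succeq0$, so (5) is a semidefinite program. That constraint holds strictly at $p_i=k/n$, $c_{ij}=2/k$, $Y=\mathbf 1\mathbf 1^\top$. Sublevel sets are compact, so the minimum is attained.

To interpret (5), note that independent unbiased sampling at rates $p_i$ has covariance at most $P^{-1}$. The program splits this into a part $\Lambda_c$, paid for through (4), and a part $Y$, which the rounding will cancel. Since $\operatorname{tr}(PY)\le k$, the cancellation costs only $O(k)$ further points.

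> **Algorithm 1 (CLARO).** Input: $D$, $k$, and parameters $t\in(0,1)$, $\theta\in(0,1]$. The defaults are $t=1/2$, $\theta=1$.
>
> 1. Solve (5).
> 2. Let $E$ be the span of the eigenvectors of $H=P^{1/2}\Lambda_cP^{1/2}$ with eigenvalue below $t$.
> 3. Set $q_i=\min\{1,\theta p_i\}$, $Q=\operatorname{diag}(q)$ and $U=\operatorname{span}(\mathbf 1)+Q^{-1}P^{1/2}E$.
> 4. Starting at $x=q$, run the random walk of Lemma 8 in $[0,1]^n\cap(q+U^\perp)$.
> 5. Return $\gamma_i=x_i/q_i$.

The algorithm solves at most $n+1$ semidefinite programs of polynomial size. We treat these solves and eigendecompositions as exact polynomial-time operations.

### 3.3 CLARO with a Target Accuracy

To reach root-mean-square distance $\epsilon/\mu$ from $w_*$, take the smallest $k$ with $4\Psi_k\le\epsilon^2$. It exists because $\Psi_n=0$. Under the hypothesis of Theorem 3, if any method guarantees this accuracy with $r$ examples, the resulting coreset has at most $85(r+1)$ points.

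### 3.4 Application to Non-convex Models

Inequality (4) does not use convexity. Whenever (2) holds at the current parameters, a fresh draw from CLARO gives an unbiased gradient estimate with variance at most $4\Psi_k$. Our claims about the trained model concern only the convex case.

## 4. Optimality and Convergence Analysis of CLARO

An *$r$-example method* knows $D$, $\mathcal W$ and $\rho$. It chooses at most $r$ indices, possibly at random and adaptively, and receives the entire function $f_j$ for each. It then outputs any point $\hat w$. Computation is unlimited. For fixed $\mu$ and $d$, define

$$e_r(D)=\inf_{\text{methods}}\ \sup_{\text{instances consistent with }D}\ \mu\,\big(\mathbb E\|\hat w-w_*\|^2\big)^{1/2}.$$

Proofs are deferred to the Appendix.

### 4.1 Error of the Coreset

**Theorem 1.** *CLARO returns weights $\gamma\ge0$ with $\sum_i\gamma_i=n$, $\mathbb E\gamma=\mathbf 1$, and*

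$$|S|\le\theta k+\frac{k}{(1-t)^2}+\frac1{1-t},\qquad\operatorname{Cov}(\gamma)\preceq\frac{\Lambda_c}{\theta t^2}.$$

*On every consistent instance, $\mu^2\,\mathbb E\|w_S-w_*\|^2\le\mathbb E\|\xi(w_*)\|^2\le\Psi_k/(\theta t^2)$. With the default parameters, $|S|\le5k+2$ and the last bound is $4\Psi_k$.*

### 4.2 Optimality for Every Table

**Theorem 2.** *Let $D$ be any metric on $V$, let $1\le r<k$, and put $\sigma^2=\frac{k-r}{2(r+1)}\Psi_k(D)$.*

*(i) There is a consistent instance in dimension $n$ on which every real weight vector with at most $r$ nonzero entries has $\mu\|w_S-w_*\|\ge\sigma$.*

*(ii) There is a universal constant $C_0$ such that $e_r(D)^2\ge\sigma^2/2$ whenever $d\ge C_0\log n$.*

Part (i) holds even if the subset is chosen with full knowledge of the losses. On that instance, gradient steps from the origin that touch only $r$ distinct examples also stay at distance at least $\sigma/\mu$ from $w_*$, however often the examples are reselected or reweighted.

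Together, the two theorems give $\frac14\Psi_{2r+1}\le e_r^2$ and $e_{5k+2}^2\le4\Psi_k$. They imply our main result.

**Theorem 3.** *Let $D$ be any metric on $V$, let $r\ge1$, and let $d\ge C_0\log n$. The following hold on every consistent instance.*

*(i) With $k=17r+16$ and the default parameters, CLARO selects at most $85(r+1)$ points, and*
$$\mu\big(\mathbb E\|w_S-w_*\|^2\big)^{1/2}\le2\sqrt{\Psi_k}\le e_r(D).$$

*(ii) For $0<\delta\le1$, with $k=r+\lceil\delta(r+1)\rceil$ and $t=\theta=\delta/2$, it selects at most $(1+8\delta)r+11$ points, and*
$$\mu\big(\mathbb E\|w_S-w_*\|^2\big)^{1/2}\le6\delta^{-2}e_r(D).$$

### 4.3 Convergence of IG on CLARO Subsets

Let $F_i=f_i+\rho/n$. An epoch of IG visits each $j\in S$ once, in any order, and updates $w\leftarrow w-\alpha\gamma_j\nabla F_j(w)$.

**Theorem 4.** *Consider a consistent instance in which each $F_i$ is $\beta$-smooth on $\mathbb R^d$, $\nabla f(w_*)=0$, and $\|\nabla F_i(w_*)\|\le C$. Let $0<\alpha\le1/(n\beta)$. After $\ell$ epochs on one coreset drawn with the default parameters,*

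$$\big(\mathbb E\|w_\ell-w_*\|^2\big)^{1/2}\le e^{-\alpha\mu\ell}\|w_0-w_*\|+\frac{\alpha\beta Cn^2}{\mu}+\frac{4\sqrt{\Psi_k}}{\mu}.$$

The first two terms are what the same proof gives for IG on all of $V$, and they do not depend on the largest weight. The third is the price of using at most $5k+2$ gradients per epoch.

## 5. Comparison with Other Selection Rules

We address three questions. (1) How much does CLARO gain over facility location? (2) Could a standard sampler be optimal as well? (3) Is a condition on the dimension needed?

**CLARO gains a factor $\sqrt r$ over facility location.** Part (i) below is known (Dereich et al., 2006) and is included for comparison.

**Proposition 5.** *For every $D$: (i) every deterministic $r$-example method has $\mu\|\hat w-w_*\|\ge L_r$ on some consistent instance; (ii) $\Psi_k\le4L_r^2/(k-r)$ for all $k>r$.*

Taking $k=2r$, CLARO has error at most $4L_r/(\mu\sqrt r)$ with $10r+2$ points. For example, if all $d_{ij}=1$, distance $\epsilon n/\mu$ requires $(1-\epsilon)n$ points for CRAIG and $O(1/\epsilon^2)$ points for CLARO.

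**Negative correlation is not enough.** Call a random $\gamma\ge0$ *repulsive* if it has finite variance, $\mathbb E\gamma=\mathbf 1$, and $\operatorname{Cov}(\gamma_i,\gamma_j)\le0$ for $i\ne j$. With their usual unbiased weights, uniform, importance, sensitivity, stratified and Hermitian determinantal sampling are all repulsive. So is any mixture of them.

**Theorem 6.** *For arbitrarily large $k$ there is a Euclidean table $D$ on $n=k^2$ points with the following properties. CLARO achieves $\mu^2\,\mathbb E\|w_S-w_*\|^2\le10n^2/k$ on all consistent instances with at most $5k+2$ points. On one such instance, every repulsive sampler with this accuracy has $\mathbb E|S|\ge k\log_2k/101$.*

For these tables, an optimal unbiased coreset must therefore make some pairs of weights positively correlated.

**One-parameter models behave differently.** The dimension condition in Theorem 3 cannot simply be dropped.

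**Proposition 7.** *Let $d=1$. For every $A\ge1$ there are $D$ and arbitrarily large $r$, with $D$ depending on $r$, such that every random coreset of size at most $Ar$ drawn from $D$ alone has $\mu(\mathbb E\|w_S-w_*\|^2)^{1/2}>A\,e_r(D)$ on some consistent instance.*

## 6. Conclusion

For models with at least logarithmically many parameters, one semidefinite program determines, up to constants, how many examples are needed to train from a table of gradient distances. Rounding it gives a coreset of that size. The optimality is relative to the table: knowing more about the losses may permit smaller coresets. CLARO is also far more expensive than greedy selection, and we report no experiments. Finding a comparably fast optimal rule, and the least dimension for which Theorem 3 holds, remain open.

## A. Upper Bounds

We begin with a second-moment form of sub-isotropic rounding (Bansal & Garg, 2017; Bansal, 2019), with a full proof. Write $\operatorname{Diag}(Z)$ for the diagonal part of $Z$.

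**Lemma 8.** *Let $q\in[0,1]^n$, let $U\subseteq\mathbb R^n$ be a subspace, and let $t\in(0,1)$. A random walk of at most $n$ steps produces $x\in[0,1]^n\cap(q+U^\perp)$ with at most $\dim U/(1-t)$ fractional coordinates, such that*

$$\mathbb Ex=q,\qquad\operatorname{Cov}(x)\preceq t^{-1}\operatorname{diag}\big(q_i(1-q_i)\big).$$

*Proof.* Let $J$ be the set of fractional coordinates of the current point, and continue while $(1-t)|J|>\dim U$. The space $\mathcal N$ of vectors supported on $J$ and orthogonal to $U$ then has dimension greater than $t|J|$.

We claim that some $J\times J$ matrix $Z\succeq0$, of trace one and with range in $\mathcal N$, satisfies $tZ\preceq\operatorname{Diag}(Z)$. Otherwise the compact convex set of the corresponding matrices $\operatorname{Diag}(Z)-tZ$ misses the positive semidefinite cone. Separation gives $B\succeq0$ with $\langle B,\operatorname{Diag}(Z)-tZ\rangle<0$ for all these $Z$. By compactness we may add a small multiple of $I$ and assume $B\succ0$. Taking $Z=vv^\top$ gives

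$$t\,v^\top Bv>v^\top\operatorname{Diag}(B)v\qquad\text{for all nonzero }v\in\mathcal N.$$

So $\operatorname{Diag}(B)^{-1/2}B\operatorname{Diag}(B)^{-1/2}$ has more than $t|J|$ eigenvalues above $1/t$. It is positive definite with trace $|J|$, a contradiction.

Find such a $Z$ and write $Z=\sum_lv_lv_l^\top$ with nonzero $v_l\in\mathcal N$. Let $a_l,b_l>0$ be the largest numbers for which $x+a_lv_l$ and $x-b_lv_l$ lie in the cube. Choose $l$ with probability proportional to $1/(a_lb_l)$. Move to $x+a_lv_l$ with probability $b_l/(a_l+b_l)$, and to $x-b_lv_l$ otherwise.

Each step makes another coordinate integral. Given $l$, the step has mean zero and covariance $a_lb_lv_lv_l^\top$, so its covariance given the past is a multiple of $Z$. Summing over the martingale increments gives $t\operatorname{Cov}(x)\preceq\operatorname{Diag}(\operatorname{Cov}(x))$. Finally, $\operatorname{Var}(x_i)\le q_i(1-q_i)$ because $x_i\in[0,1]$ has mean $q_i$. ∎

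### Proof of Theorem 1

By (5), $I\preceq H+P^{1/2}YP^{1/2}$, and the last matrix has trace at most $k$. Taking the trace on $E$ gives $\dim E\le t\dim E+k$. Hence $\dim U\le k/(1-t)+1$.

Since $\mathbf 1\in U$, we have $\sum_ix_i=\sum_iq_i\le\theta k$. So at most $\theta k$ coordinates of $x$ equal one. Adding the fractional coordinates gives the bound on $|S|$. Clearly $\gamma\ge0$ and $\mathbb E\gamma=\mathbf 1$.

Put $z=P^{1/2}(\gamma-\mathbf 1)=P^{1/2}Q^{-1}(x-q)$. The definition of $U$ gives $z\perp E$. As $P^{-1/2}\mathbf 1\in\ker H\subseteq E$, it follows that $\sum_i\gamma_i=n$.

We have $(1-q_i)/q_i\le1/(\theta p_i)$, so Lemma 8 gives $\mathbb Ezz^\top\preceq I/(\theta t)$. Let $\Pi$ be the projection onto $E^\perp$. Since $z=\Pi z$ and $t\Pi\preceq H$,

$$\mathbb Ezz^\top\preceq\frac{\Pi}{\theta t}\preceq\frac{H}{\theta t^2}.$$

Conjugating by $P^{-1/2}$ gives the covariance bound. The error bound follows from (3) and (4). ∎

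### Proof of Theorem 4

We compare an epoch with a sequence driven by the gradients at $w_*$, as in Mishchenko et al. (2020). Each $F_j$ is $(\mu/n)$-strongly convex, and $\alpha\gamma_j\le1/\beta$. The update for $j$ is therefore $(1-\alpha\gamma_j\mu/n)$-Lipschitz. Since $\sum_j\gamma_j=n$, the epoch map $T$ is $e^{-\alpha\mu}$-Lipschitz.

Number $S$ as $1,\dots,m$ in the order of the epoch. Let $y_0=w_*$ and $y_j=y_{j-1}-\alpha\gamma_j\nabla F_j(w_*)$. Then $y_m=w_*-\alpha\xi(w_*)$. The update for $j$ sends $y_{j-1}$ to within $\alpha\gamma_j\beta\|y_{j-1}-w_*\|$ of $y_j$. Hence

$$\|T(w_*)-y_m\|\le\alpha^2\beta C\sum_{l<j}\gamma_l\gamma_j\le\tfrac12\alpha^2\beta Cn^2,$$

and so

$$\|w_{\ell+1}-w_*\|\le e^{-\alpha\mu}\|w_\ell-w_*\|+\alpha\|\xi(w_*)\|+\tfrac12\alpha^2\beta Cn^2.$$

Since $\alpha\mu\le\mu/(n\beta)\le1$, we have $1-e^{-\alpha\mu}\ge\alpha\mu/2$. Unroll the recursion, take $L^2$ norms, and use $\mathbb E\|\xi(w_*)\|^2\le4\Psi_k$. ∎

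## B. Lower Bounds

We use the following consequence of Cauchy–Schwarz. For $r<k$ and $a,m\ge0$,

$$\frac{(a+\sqrt r\,m)^2}{k}-m^2\le\frac{a^2}{k-r}.\tag{6}$$

**Lemma 9.** *There are $u_1,\dots,u_n\in\mathbb R^n$ with $\|u_i-u_j\|\le d_{ij}$ such that, for every $Y\succeq0$ with all $Y_{ii}\le1$,*

$$\Psi_k\le\frac1k\Big(\sum_i\|u_i\|\Big)^2-\sum_{i,j}Y_{ij}\langle u_i,u_j\rangle.$$

*Proof.* The constraint $P^{-1}-\Lambda_c-Y\preceq0$ is convex and strictly feasible. By Lagrange duality there is $K\succeq0$ with

$$\Psi_k=\inf_{c,p,Y}\Big[\sum_{i<j}c_{ij}d_{ij}^2+\langle K,P^{-1}-\Lambda_c-Y\rangle\Big],$$

where the infimum is subject to the remaining constraints of (5). Write $K_{ij}=\langle u_i,u_j\rangle$. The coefficient of $c_{ij}$ is $d_{ij}^2-\|u_i-u_j\|^2$, which must be nonnegative because the infimum is finite. Now take $c=0$, and note that $\inf_p\sum_i\|u_i\|^2/p_i=(\sum_i\|u_i\|)^2/k$. ∎

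The vectors $u_i$ themselves may be easy to sum. We will lift them to rank-one matrices, so that a small coreset becomes a low-rank approximation.

**Lemma 10.** *Let $M,M'$ be symmetric matrices with $\operatorname{rank}M'\le r$. Then*

$$\operatorname{tr}M\le\sqrt r\,\|M\|_F+\sqrt{r+1}\,\Big(\|M-M'\|_F^2+\big(\operatorname{tr}(M-M')\big)^2\Big)^{1/2}.$$

*Proof.* We have $\operatorname{tr}M'\le\sqrt r\|M'\|_F\le\sqrt r\|M\|_F+\sqrt r\|M-M'\|_F$. Add $\operatorname{tr}(M-M')$ and apply Cauchy–Schwarz. ∎

### Proof of Theorem 2

**Part (i).** Define

$$\varphi(u)=\frac1{\sqrt2}\Big(\frac{uu^\top}{\|u\|},\ \|u\|\Big),\qquad\varphi(0)=0,$$

with the Frobenius norm on the first component. This map is 1-Lipschitz. Indeed, if $\|u\|=a$, $\|v\|=b$ and $\langle u,v\rangle=ab\kappa$ with $|\kappa|\le1$, then

$$\|\varphi(u)-\varphi(v)\|^2=(a-b)^2+ab(1-\kappa^2)\le(a-b)^2+2ab(1-\kappa)=\|u-v\|^2.$$

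Take $u_i$ from Lemma 9. Put $h_i=\varphi(u_i)$, $\bar h=\sum_ih_i$ and $M=\sum_iu_iu_i^\top/\|u_i\|$, reading quotients as zero when $u_i=0$. Let $Y$ be the Gram matrix of the vectors $u_i/\|u_i\|$. Then $\sum_{i,j}Y_{ij}\langle u_i,u_j\rangle=\|M\|_F^2$, so Lemma 9 gives

$$\Psi_k\le(\operatorname{tr}M)^2/k-\|M\|_F^2.\tag{7}$$

Let $\gamma\in\mathbb R^n$ have at most $r$ nonzero entries, and put $\Delta=\|\bar h-\sum_j\gamma_jh_j\|$. The matrix $M'=\sum_j\gamma_ju_ju_j^\top/\|u_j\|$ has rank at most $r$, and

$$2\Delta^2=\|M-M'\|_F^2+\big(\operatorname{tr}(M-M')\big)^2.$$

By Lemma 10, $\operatorname{tr}M\le\sqrt{2(r+1)}\,\Delta+\sqrt r\|M\|_F$. Now (6) and (7) give $\Psi_k\le2(r+1)\Delta^2/(k-r)$. That is,

$$\operatorname{dist}\big(\bar h,\ \operatorname{span}\{h_j:j\in S\}\big)\ge\sigma\qquad\text{whenever }|S|\le r.\tag{8}$$

Embed the span of the $h_i$ isometrically in $\mathbb R^n$. Take $f_i(w)=-\langle h_i,w\rangle$, $\rho(w)=\frac\mu2\|w\|^2$ and $\mathcal W=\mathbb R^n$. This instance is consistent, with $w_*=\bar h/\mu$ and $w_S=\sum_j\gamma_jh_j/\mu$. So (8) proves (i).

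**Part (ii).** Let $G$ be a $d\times n$ matrix with independent $N(0,1/d)$ entries. For each fixed $v$, Gaussian concentration gives

$$0.9\|v\|\le\|Gv\|\le1.1\|v\|$$

except with probability $2e^{-c_0d}$, where $c_0>0$ is universal. Consider the instance $f_i(w)=-\langle Gh_i,w\rangle/1.1$ on $\mathbb R^d$, with the same $\rho$. Its optimum is $w_*(G)=G\bar h/(1.1\mu)$. It is consistent except with probability $n^2e^{-c_0d}$.

Fix the internal randomness of an $r$-example method. Extend the method arbitrarily to inconsistent answers, still reading at most $r$ examples. Let $S(G)$ be the set it reads, let $\Pi_S$ project onto $\operatorname{span}\{h_j:j\in S\}$, and put

$$G'=G\,(2\Pi_{S(G)}-I).$$

Since $G'h_j=Gh_j$ for $j\in S(G)$, the method has the same run and the same output $\hat w$ on $G$ and $G'$.

For each fixed $S$, the event $\{S(G)=S\}$ depends only on $G\Pi_S$. It is therefore independent of the symmetric Gaussian matrix $G(I-\Pi_S)$. It follows that $G'$ has the same law as $G$. It also follows, by (8), that

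$$\|(G-G')\bar h\|=2\|G(I-\Pi_{S(G)})\bar h\|\ge1.8\,\sigma$$

except with probability $2e^{-c_0d}$.

For $C_0$ large enough, with probability at least $0.9$ both instances are consistent and their optima are at least $18\sigma/(11\mu)$ apart. On this event, the squared distances from $\hat w$ to the two optima have average at least $(9\sigma/11\mu)^2$. Hence

$$\mu^2\,\mathbb E\big[\mathbb 1\{G\text{ consistent}\}\,\|\hat w-w_*(G)\|^2\big]\ge0.9\,(9/11)^2\sigma^2\ge\sigma^2/2.$$

Averaging over the method's randomness shows that its worst case over consistent instances is at least $\sigma^2/2$. ∎

### Proof of Theorem 3

In (i), $k-r=16(r+1)$, so Theorem 2(ii) gives $e_r^2\ge4\Psi_k$. Theorem 1 gives the error bound and $|S|\le85r+82$.

In (ii), Theorem 2(ii) gives $e_r^2\ge\delta\Psi_k/4$. By Theorem 1, the squared error is at most $8\Psi_k/\delta^3\le32e_r^2/\delta^4$. For $t\le1/2$ we have $(1-t)^{-2}\le1+6t$. Since $k\le(1+\delta)r+2$,

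$$|S|\le(1+7\delta/2)k+2\le(1+8\delta)r+11.\qquad∎$$

## C. Comparisons

The hard instances in this section all have $\mathcal W=\mathbb R^d$ and $\rho=\frac\mu2\|w\|^2$.

### Proof of Proposition 5

(i) Run the method with all $f_i=0$, and let $S$ be the set it reads, adding a point if it is empty. For a unit vector $v$, the two instances $f_i(w)=\pm(\min_{j\in S}d_{ij})\langle v,w\rangle$ are consistent and produce the same run. Their optima are $2L(S)/\mu$ apart.

(ii) Let $V_1,\dots,V_r$ be the clusters of an optimal set of medoids, and take $u_i$ from Lemma 9. In a cluster with medoid $s$ and mean vector $\bar u$,

$$\sum_i\|u_i-\bar u\|\le2\sum_i\|u_i-u_s\|\le2\sum_id_{is}.$$

Put $m^2=\sum_l\|\sum_{i\in V_l}u_i\|^2$. Summing over clusters gives $\sum_i\|u_i\|\le2L_r+\sqrt r\,m$. Let $Y_{ij}=1$ when $i$ and $j$ share a cluster, and $Y_{ij}=0$ otherwise. Then $\sum_{i,j}Y_{ij}\langle u_i,u_j\rangle=m^2$, and the claim follows from Lemma 9 and (6). ∎

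### Proof of Theorem 6

Let $V=\{0,1\}^b$ with the Euclidean metric, where $b$ is large and even. Then $n=2^b$, and we put $k=2^{b/2}$. The entropy bound gives $B:=\sum_{j\le b/10}\binom bj\le2^{0.47b}\le k$.

*Upper bound.* Let $p_i=k/n$. Give each cube edge the weight $c=5n/(kb)$, and all other pairs weight zero. A Walsh character of degree $j$ has Laplacian eigenvalue $2cj$, which exceeds $n/k$ when $j>b/10$. Let $Y$ be $n/k$ times the projection onto the characters of degree at most $b/10$. Then $Y_{ii}=B/k\le1$, so this point is feasible for (5). Hence $\Psi_k\le c\cdot nb/2=5n^2/(2k)$, and Theorem 1 applies.

*Lower bound.* For the vertex $x_i$, let $g_i=(x_i,\mathbf 1-x_i)/\sqrt2$ and $f_i(w)=-\langle g_i,w\rangle$. Then $\|g_i-g_j\|=d_{ij}$ and $\langle g_i,g_j\rangle=(b-d_{ij}^2)/2$.

Let $\gamma$ be repulsive, with covariance $R$ and $m=\mathbb E|S|$. For $i\ne j$, we have $R_{ij}=\mathbb E\gamma_i\gamma_j-1\in[-1,0]$. By Cauchy–Schwarz, $\mathbb E\gamma_i^2\ge1/\Pr(i\in S)$, so $\operatorname{tr}R\ge n^2/m-n$. Each point has exactly $B-1$ others with $d_{ij}^2\le b/10$. Using $\mathbf 1^\top R\mathbf 1\ge0$, we obtain

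$$\begin{aligned}\mu^2\,\mathbb E\|w_S-w_*\|^2&=\frac b2\mathbf 1^\top R\mathbf 1+\frac12\sum_{i\ne j}|R_{ij}|\,d_{ij}^2\\&\ge\frac b{20}\Big(\mathbf 1^\top R\mathbf 1+\sum_{i\ne j}|R_{ij}|-n(B-1)\Big)\\&=\frac b{20}\big(\operatorname{tr}R-n(B-1)\big)\ \ge\ \frac b{20}\Big(\frac{n^2}m-nB\Big).\end{aligned}$$

If this is at most $10n^2/k$, then $1/m\le200/(bk)+B/n$. For large $b$, $B/n\le2^{-0.53b}\le1/(bk)$. Hence $m\ge bk/201\ge k\log_2k/101$. ∎

### Proof of Proposition 7

We use a special case of Theorem 1.1 of Austin (2013). *For every $\epsilon>0$ there is $J(\epsilon)$ such that, for all $N$, every real 1-Lipschitz function on $([-1,1]^N,\ell_\infty)$ is within $\epsilon$, in $L^1$ of the uniform measure, of its conditional expectation on some set of at most $J(\epsilon)$ coordinates.*

Fix $\epsilon=1/q$ for an integer $q\ge2$. Let $r=2s+1$ with $s$ large, $m=\lceil Ar\rceil$ and $N=4m$. Let $V$ consist of the centers of the $q^N$ equal subcubes of $[-1,1]^N$, with the $\ell_\infty$ metric.

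*Coresets have large error.* We have $M:=\sum_{x\in V}xx^\top=n\nu I$ with $\nu\ge1/4$. For weights with at most $m$ nonzero entries, put $M'=\sum_x\gamma_xxx^\top$. Lemma 10 gives

$$\|M-M'\|_F^2+\big(\operatorname{tr}(M-M')\big)^2\ge\frac{(n\nu N/2)^2}{m+1}.$$

The $N^2$ functions $x_ax_b/2$ and the function $\|x\|_2^2/(2N)$ are 1-Lipschitz, so each defines a consistent instance with linear losses. Let $\tau$ be the largest value of $\mu^2\,\mathbb E|w_S-w_*|^2$ over these instances. The left side above has expectation at most $8N^2\tau$. Hence $\tau\ge n^2/(512(m+1))$.

*Estimating one sum.* Let $g:V\to\mathbb R$ be 1-Lipschitz. After reading one value and subtracting it, we may assume $|g|\le2$. Extend $g$ to the cube with the same bounds, and apply Austin's theorem. The conditional expectation is also 1-Lipschitz, so restricting to $V$ adds at most $2\epsilon$ to the mean absolute error. Rounding its values to multiples of $\epsilon$ adds at most $\epsilon$.

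There is thus a fixed family of at most $O_\epsilon(N^{J(\epsilon)})$ functions $V\to[-2,2]$, one of which is within $4\epsilon$ of $g$ in mean absolute error. Choose the member $\psi$ with the smallest such error on $s$ uniform samples. By Hoeffding's inequality and a union bound, its true error $a$ is at most $5\epsilon$ with probability tending to one as $s\to\infty$, uniformly in $g$.

Estimate $\sum_Vg$ by $\sum_V\psi$ plus $n$ times the mean of $g-\psi$ over $s$ fresh samples. Given $\psi$, these samples are bounded by $4$ and have variance at most $4a$. The error therefore has conditional fourth moment at most $n^4\big(3(4a)^2/s^2+8^4/s^3\big)$. For large $s$, its fourth moment is at most $\eta^4$, where $\eta=O(n\sqrt{\epsilon/s})$ with a universal constant.

*Solving the training problem.* Apply this estimator to $g(i)=f_i'(w)$ for every $w\in\mathcal W$, using the same $r$ examples. Adding $\rho'(w)$ gives an estimate $\hat g(w)$ of $f'(w)$. Fix $w_0\in\mathcal W$ and output

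$$\hat w=w_0+\big|\{w\in\mathcal W:w>w_0,\ \hat g(w)<0\}\big|-\big|\{w\in\mathcal W:w<w_0,\ \hat g(w)\ge0\}\big|,$$

where $|\cdot|$ is Lebesgue measure. The same formula with $f'$ in place of $\hat g$ gives $w_*$. Since $|f'(w)|\ge\mu|w-w_*|$ on $\mathcal W$, the two signs differ at $w$ with probability at most $\eta^4/(\mu|w-w_*|)^4$. By Minkowski's inequality,

$$\big(\mathbb E|\hat w-w_*|^2\big)^{1/2}\le\int_{\mathbb R}\min\Big\{1,\frac{\eta^2}{\mu^2y^2}\Big\}\,dy=\frac{4\eta}{\mu}.$$

So $e_r(D)=O(n\sqrt{\epsilon/r})$, whereas $\sqrt\tau=\Omega(n/\sqrt{Ar})$. Choosing $\epsilon$ small in terms of $A$, and then $s$ large, completes the proof. ∎
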